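\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dir}{dir}

\begin{document}

\title{Sharp Bishop--Phelps Separation Theorems for Co-Radiant Sets and Characterizations of Proper Approximate Solutions in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
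\maketitle

\begin{abstract}
We determine when a co-radiant subset of a normed space can be separated from another set by a functional of the form $f-\alpha\|\cdot\|$. For the given norm, we obtain necessary and sufficient conditions and the exact range of admissible dilations, with no norm base or regularity assumption. We then show that an equivalent norm makes both the strict separation property and the dilation unnecessary. A co-radiant set $\cC$ can be separated in this way from the complement of a co-radiant set $\cK$ if and only if $\co(\cC)$ is at positive distance from that complement and the convex hull of the directions of $\cC$ is at distance $\beta>0$ from the origin. Any distortion of the norm greater than $1/\beta$ suffices. No distortion smaller than $1/\beta$ serves for all such $\cK$, unless $\cco(\cC)$ is itself a Bishop--Phelps set for a norm of that distortion. These results characterize a class of $\varepsilon$-properly efficient points of arbitrary sets and answer a question of Garc\'ia-Casta\~no and Melguizo-Padial.
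\end{abstract}

\section{Introduction}

Vector optimization problems are seldom solved exactly, and since the work of Kutateladze \cite{Kut} several definitions of approximate solution have been in use. Guti\'errez, Jim\'enez and Novo \cite{GJN} unified them by measuring tolerance with a co-radiant set, that is, a set invariant under multiplication by scalars $t\geq1$. Scalarizing the resulting $\varepsilon$-efficient points is a separation problem, in which one of the two sets is usually not convex. For cones, Kasimbeyli \cite{Kas} solved problems of this kind with Bishop--Phelps functionals $f-\alpha\|\cdot\|$. His approach was developed in \cite{GMP,GKT,GGMT}, and it was carried over to co-radiant sets in finite dimensions in \cite{Say}.

Our starting point is the separation theorem of Garc\'ia-Casta\~no and Melguizo-Padial \cite[Theorem 4.1]{GM}. Let $\cC$ and $\cK$ be co-radiant sets at positive distance from the origin. Suppose that $\cK$ admits a norm base and that the generated cones have the strict separation property (SSP) of \cite{GMP}. Then functionals $f-\alpha\|\cdot\|$, with $\alpha$ ranging over an interval, separate $\cco(\cC)$ from the boundary of $\eta\cK$ for small $\eta>0$. The converse is proved there when $\cC$ also admits a norm base. In \cite{GMreg}, the same authors replace the norm base of $\cK$ by a weaker condition, called regularity, with an argument that is again based on the SSP. In \cite{GMcones,GMfine} they treat points, compact sets and sets with compact direction set, by means of other families of functionals and of finite maxima. Separation of points by superlinear functions goes back to Zaffaroni \cite{Zaf07}.

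Separation by a single Bishop--Phelps functional is thus known under three restrictions: a structural assumption on $\cK$, the SSP, and a dilation $\eta$ that may be very small. We determine how far each of them can be removed.

For the given norm, Theorem \ref{thm:given} shows that the separation in \cite{GM} holds for a prescribed $\eta$ if and only if an asymptotic form of the SSP holds and $\eta$ is smaller than a number $\eta^*$ expressed in terms of the two sets. If a single $\alpha$ is enough, then $\eta<\eta^*$ alone is necessary and sufficient. The second set is arbitrary. The theorem covers the norm base case and the regular case, and it also applies to some pairs that generate the same cone.

Theorem \ref{thm:renorm} removes all three restrictions, at the price of passing to an equivalent norm. If $\cC$ lies in a convex cone with a bounded base, then separation from $X\setminus\cK$ requires only that $\co(\cC)$ be at positive distance from this set. Theorem \ref{thm:rigid} and Corollary \ref{cor:kappa} compute the price exactly. They rest on a rigidity property: below a critical distortion, a closed convex co-radiant set can be approximated by Bishop--Phelps sets only if it is one of them. The idea of renorming comes from Petschke \cite{Pet}, who proved that a convex cone with a closed bounded base is a Bishop--Phelps cone for an equivalent norm. The direct analogue for co-radiant sets is false, and Proposition \ref{prop:repr} identifies the additional condition needed.

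Section \ref{sec:not} fixes the notation. Section \ref{sec:pre} introduces our separation conditions and compares them with the earlier hypotheses. Section \ref{sec:sep} contains the separation theorems. Section \ref{sec:opt} applies them to approximate solutions and to the question, left open in \cite{GM}, of whether Bishop--Phelps scalarization reaches every $\varepsilon$-efficient point.

\section{Notation and Terminology}\label{sec:not}

Let $X\neq\{0\}$ be a real normed space, with closed unit ball $B_X$, unit sphere $S_X$ and dual $(X^*,\|\cdot\|_*)$. The symbols $\inte$, $\bd$, $\co$ and $\cco$ have their usual meaning. For $E,F\subset X$ and $R>0$, we write $d(E,F):=\inf\{\|x-y\|:x\in E,\,y\in F\}$, $d_E:=d(\{0\},E)$, $\cone(E):=\{tx:t\ge0,\,x\in E\}$, and
\[
E_{\ge R}:=\{x\in E:\|x\|\ge R\},\qquad \dir(E):=\{x/\|x\|:x\in E\setminus\{0\}\}.
\]

A set $\cC$ is \emph{co-radiant} if $t\cC\subset\cC$ for every $t\geq 1$. Co-radiant sets are always taken nonempty and different from $X$. For $\eta,\delta>0$ we put
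\[
\cC(\eta):=\eta\cC,\qquad \cC_\delta:=\bigcup_{t\ge1}t(\cC+\delta B_X).
\]
A co-radiant set $\cK$ has a \emph{norm base} of radius $t>0$ if $0\notin\cK$ and $t\dir(\cK)\subset\cK$. The infimum of such radii is denoted by $I_\cK$. In this case $\cK$ and $\cone(\cK)$ coincide on the open set $\{x:\|x\|>I_\cK\}$. Following \cite[Definition 4.2]{GMreg}, a co-radiant set $\cK$ with $0\notin\cK$ is \emph{regular} if, for every $\varepsilon>0$, the set
\[
\cK^{-\varepsilon}:=\cK\setminus\cone\big((\bd(\cone(\cK))\cap S_X)+\varepsilon\inte(B_X)\big)
\]
is empty or has a norm base. Every set with a norm base is regular.

For $M\geq1$, an \emph{$M$-norm} is a norm $N$ on $X$ such that $\|\cdot\|\le N\le M\|\cdot\|$. A \emph{Bishop--Phelps functional} of an equivalent norm $N$ is a function $q=f-\alpha N$ with $f\in X^*$ and $\alpha>0$. It is Lipschitz and superlinear (positively homogeneous and superadditive), so its infimum over a set equals its infimum over the closed convex hull. A nonempty set of the form $\{q\geq1\}$ is a \emph{Bishop--Phelps set} for $N$. For the given norm we write $q_{f,\alpha}:=f-\alpha\|\cdot\|$.

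We use the Hahn--Banach theorem in the following form.

\begin{theo}[Mazur--Orlicz \cite{MO}]\label{thm:MO}
Let $p$ be a sublinear function on a real vector space and let $W$ be a nonempty convex subset. Then there is a linear functional $\phi\le p$ with $\inf_W\phi=\inf_Wp$.
\end{theo}

In particular, for nonempty $E,F\subset X$,
\begin{equation}\label{eq:dist}
d(\co(E),\co(F))=\max_{f\in B_{X^*}}\Big(\inf_Ef-\sup_Ff\Big).
\end{equation}
For a co-radiant set $\cC$ with $d_\cC>0$, define
\begin{equation}\label{eq:beta}
\beta_\cC:=d\big(\{0\},\co(\dir(\cC))\big)=\max_{f\in B_{X^*}}\ \inf_{\dir(\cC)}f\in[0,1].
\end{equation}
The condition $\beta_\cC>0$ means that $\cC$ lies in a convex cone with a bounded base. When it holds, a maximizer $f_0\in S_{X^*}$ in \eqref{eq:beta} satisfies
\begin{equation}\label{eq:f0}
f_0(y)\ge\beta_\cC\|y\|\quad\text{and}\quad f_0(y)\ge\beta_\cC d_\cC\qquad\text{for all }y\in\cco(\cC).
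\end{equation}
Hence $\cQ:=\cco(\cC)$ is then co-radiant, with $d_\cQ>0$ and $\beta_\cQ=\beta_\cC$.

\section{Preliminary Results on Separation Properties}\label{sec:pre}

In this section $\cC$ is a co-radiant set with $d_\cC>0$, and $D$ is a nonempty subset of $X$. The main examples are $D=\bd(\cK)$ and $D=X\setminus\inte(\cK)$ for a co-radiant set $\cK$. For these, $\eta D$ equals $\bd(\cK(\eta))$ and $X\setminus\inte(\cK(\eta))$, respectively.

\begin{defi}\label{def:sep}
An equivalent norm $N$ \emph{separates} $\cC$ from $D$ if some Bishop--Phelps functional $q$ of $N$ satisfies $\sup_{D\cup\{0\}}q<\inf_\cC q$. It separates $\cC$ from $D$ \emph{stably} if there are $f\in X^*$ and $0<\alpha_1<\alpha_2$ such that:
\begin{itemize}
\item[(a)] $\lambda:=\inf\{f(y)-\alpha N(y):y\in\cC,\ \alpha\in(\alpha_1,\alpha_2)\}>0$;
\item[(b)] $f(z)-\alpha N(z)<\lambda<f(y)-\alpha N(y)$ for all $\alpha\in(\alpha_1,\alpha_2)$, $z\in D$ and $y\in\cco(\cC)$.
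\end{itemize}
\end{defi}

After rescaling $f,\alpha_1,\alpha_2$, we may take $f\in S_{X^*}$. Stable separation by the given norm is the conclusion of the theorems in \cite[Section 4]{GM}. It can be written as a single inequality.

\begin{lemma}\label{lem:stable}
An equivalent norm $N$ separates $\cC$ from $D$ stably if and only if there are $f\in X^*$ and $0<\alpha_1<\alpha_2$ such that
\begin{equation}\label{eq:stable}
\sup_{D\cup\{0\}}(f-\alpha_1N)<\inf_\cC(f-\alpha_2N).
\end{equation}
In particular, stable separation implies separation.
\end{lemma}

\begin{proof}
The number in (a) is $\lambda=\inf_\cC(f-\alpha_2N)$. Thus \eqref{eq:stable} gives (a) and the first inequality in (b). If $y\in\cco(\cC)$, then $f(y)-\alpha_2N(y)\ge\lambda>0$. So $y\ne0$, and the second inequality follows.

Conversely, assume (a) and (b), and take $\alpha_1<\alpha_1'<\alpha_2'<\alpha_2$. Then
\[
\sup_{D\cup\{0\}}(f-\alpha_1'N)\le\lambda<\lambda+(\alpha_2-\alpha_2')\inf_\cC N\le\inf_\cC(f-\alpha_2'N).\qedhere
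\]
\end{proof}

Recall from \cite{GMP} that a pair of cones $(C,K)$ has the SSP if $\co(C\cap S_X)$ and $\co((\bd(K)\cap S_X)\cup\{0\})$ are at positive distance. The following variant looks only at the directions of the distant points of $D$.

\begin{defi}
For $R>0$, let
\[
\gamma_R(\cC,D):=d\big(\co(\dir(\cC)),\ \co(\dir(D_{\ge R})\cup\{0\})\big).
\]
The pair $(\cC,D)$ has the \emph{asymptotic separation property} (ASP) if $\gamma_R(\cC,D)>0$ for some $R>0$.
\end{defi}

The number $\gamma_R$ is nondecreasing in $R$, and the ASP passes to subsets of $D$. We now compare it with the hypotheses used in \cite{GM,GMreg}.

\begin{prop}\label{prop:ASP}
Let $\cK$ be co-radiant, $C:=\cone(\cC)$ and $K:=\cone(\cK)$.
\begin{itemize}
\item[(i)] If $\cK$ has a norm base, then $(\cC,\bd(\cK))$ has the ASP if and only if $(C,K)$ has the SSP.
\item[(ii)] If $\cK$ is regular and $(C,K)$ has the SSP, then $(\cC,\bd(\cK))$ has the ASP. If also $\cco(\cC)\cap K\ne\emptyset$, then $(\cC,X\setminus\inte(\cK))$ has the ASP.
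\end{itemize}
\end{prop}

\begin{proof}
(i) For $R>I_\cK$ we have $\dir(\bd(\cK)_{\ge R})=\bd(K)\cap S_X$.

(ii) By \eqref{eq:dist}, there are $f\in S_{X^*}$ and $0\le a<b$ such that $f\le a$ on $\bd(K)\cap S_X$ and $f\ge b$ on $\dir(\cC)$. Fix $c\in(a,b)$ and let $U:=\{x:f(x)>c\|x\|\}$. This open convex set contains $\cco(\cC)$, because $q_{f,c}\ge(b-c)d_\cC$ there, and it misses $\bd(K)$. Hence either $U\cap\overline K=\emptyset$ or $U\subset K$.

In the first case $f\le c$ on $\dir(\bd(\cK))$, so $(\cC,\bd(\cK))$ has the ASP. This case cannot occur if $\cco(\cC)$ meets $K$.

Suppose that $U\subset K$, and choose $\varepsilon>0$ with $a+\varepsilon\le c(1-\varepsilon)$. Every $x\in(\bd(K)\cap S_X)+\varepsilon B_X$ satisfies $f(x)\le a+\varepsilon\le c\|x\|$. Therefore every point of $U$ has a positive multiple in $\cK^{-\varepsilon}$. By regularity, this set has a norm base of some radius $R$. The open set $\{x\in U:\|x\|>R\}$ is then contained in $\cK$. Thus $f\le c$ on $\dir((X\setminus\inte(\cK))_{\ge2R})$. This gives the ASP for $X\setminus\inte(\cK)$ and for its subset $\bd(\cK)$.
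\end{proof}

The ASP does not change when $D$ is dilated. To find the admissible dilations, we must also take the norms of the points into account.

\begin{defi}
For $\alpha>0$, let
\[
\Delta_\alpha(\cC,D):=\inf\Big\{\Big\|\sum_is_iy_i-\sum_jt_jz_j\Big\|-\alpha\Big(\sum_is_i\|y_i\|-\sum_jt_j\|z_j\|\Big)\Big\},
\]
where the infimum runs over finite families $y_i\in\cC$, $z_j\in D\cup\{0\}$ and $s_i,t_j\ge0$ with $\sum_is_i=\sum_jt_j=1$. With the convention $\sup\emptyset=0$, put
\[
\eta^*(\cC,D):=\sup\{\eta>0:\Delta_\alpha(\cC,\eta D)>0\text{ for some }\alpha>0\}\in[0,+\infty].
\]
\end{defi}

\begin{lemma}\label{lem:minimax}
For every $\alpha>0$,
\[
\Delta_\alpha(\cC,D)=\max_{f\in B_{X^*}}\Big(\inf_\cC q_{f,\alpha}-\sup_{D\cup\{0\}}q_{f,\alpha}\Big).
\]
\end{lemma}

\begin{proof}
On $X\times\R$, consider the sublinear function $p(x,r):=\|x\|-\alpha r$ and the convex set
\[
W:=\co\{(y,\|y\|):y\in\cC\}-\co\{(z,\|z\|):z\in D\cup\{0\}\}.
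\]
Then $\inf_Wp=\Delta_\alpha(\cC,D)$. The linear functionals below $p$ are exactly those of the form $\phi(x,r)=f(x)-\alpha r$ with $f\in B_{X^*}$. For these, $\inf_W\phi$ is the expression in parentheses. Now apply Theorem \ref{thm:MO}.
\end{proof}

\section{Sharp Separation Theorems for Co-Radiant Sets}\label{sec:sep}

We first keep the norm fixed. Afterwards we allow equivalent norms, and finally we determine how far from the given norm they have to be.

\begin{theo}\label{thm:given}
Let $\cC\subset X$ be co-radiant with $d_\cC>0$, let $D\subset X$ be nonempty, and let $\eta>0$.
\begin{itemize}
\item[(i)] The given norm separates $\cC$ from $\eta D$ if and only if $\eta<\eta^*(\cC,D)$.
\item[(ii)] For every $R>0$, we have $\eta^*(\cC,D)\ge\gamma_R(\cC,D)\,d_\cC/R$.
\item[(iii)] The given norm separates $\cC$ from $\eta D$ stably if and only if $(\cC,D)$ has the ASP and $\eta<\eta^*(\cC,D)$.
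\end{itemize}
In particular, stable separation holds for some $\eta>0$ if and only if $(\cC,D)$ has the ASP.
\end{theo}

\begin{proof}
(i) A separating functional may be rescaled so that $f\in B_{X^*}$. By Lemma \ref{lem:minimax}, the norm therefore separates $\cC$ from $\eta D$ if and only if $\Delta_\alpha(\cC,\eta D)>0$ for some $\alpha>0$. For a fixed $q$, the separating inequality reads $\eta\sup_{D\cup\{0\}}q<\inf_\cC q$, and the supremum is nonnegative. So the admissible values of $\eta$ form an open interval with left endpoint $0$, possibly empty. Its right endpoint is $\eta^*(\cC,D)$.

(ii) We may assume that $\gamma_R(\cC,D)>0$. By \eqref{eq:dist}, there are $h\in S_{X^*}$ and $0\le a<b$, with $b-a=\gamma_R(\cC,D)$, such that $h\ge b$ on $\dir(\cC)$ and $h\le a$ on $\dir(D_{\ge R})$. Consequently,
\begin{equation}\label{eq:h}
h-b\|\cdot\|\ge0\ \text{ on }\cC,\qquad h-a\|\cdot\|\le R\ \text{ on }D\cup\{0\}.
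\end{equation}
For $\alpha\in(a,b)$ we obtain $q_{h,\alpha}\ge(b-\alpha)d_\cC$ on $\cC$ and $q_{h,\alpha}\le R$ on $D\cup\{0\}$. By (i), $\eta^*(\cC,D)\ge(b-\alpha)d_\cC/R$. Let $\alpha$ decrease to $a$.

(iii) Assume the ASP and $\eta<\eta^*(\cC,D)$. Take $R,h,a,b$ as in \eqref{eq:h}. By (i), there are $f\in X^*$ and $\alpha>0$ with
\[
m:=\sup_{\eta D\cup\{0\}}q_{f,\alpha}<l:=\inf_\cC q_{f,\alpha}.
\]
Choose $s>0$ such that $m+s\eta R<l$. By \eqref{eq:h},
\[
\sup_{\eta D\cup\{0\}}q_{f+sh,\,\alpha+sa}\le m+s\eta R<l\le\inf_\cC q_{f+sh,\,\alpha+sb},
\]
and Lemma \ref{lem:stable} gives stable separation.

Conversely, stable separation implies $\eta<\eta^*(\cC,D)$ by (i). Let $f\in S_{X^*}$, $\alpha_1$ and $\alpha_2$ satisfy \eqref{eq:stable} for $\eta D$, and let $\lambda>0$ be the right-hand side. Then $f\ge\alpha_2$ on $\dir(\cC)$, while $f\le\alpha_1+\lambda/(\eta R)$ on $\dir(D_{\ge R})\cup\{0\}$. Hence $\gamma_R(\cC,D)\ge\alpha_2-\alpha_1-\lambda/(\eta R)$, which is positive for large $R$.
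\end{proof}

\begin{remark}\label{rem:recover}
By Proposition \ref{prop:ASP}, Theorem \ref{thm:given} gives stable separation for small $\eta$ whenever $\cK$ is regular and the SSP holds. It also contains \cite[Theorems 4.1 and 4.6]{GM}, and it gives their converse implications without a norm base for $\cC$.

To recover the range $\eta<\lambda/I_\cK$ stated there, let $\cK$ have a norm base and let $D$ be $\bd(\cK)$ or $X\setminus\inte(\cK)$. Suppose that $f\in S_{X^*}$, $\alpha_1$, $\alpha_2$ satisfy (a) and (b) for some dilate of $D$, and let $\alpha\in(\alpha_1,\alpha_2)$. If $z\in D$ and $\|z\|>I_\cK$, then $tz\in D$ for all $t\ge1$, which forces $q_{f,\alpha}(z)\le0$. On the rest of $D$ we have $q_{f,\alpha}\le(1-\alpha_1)I_\cK$. So the same data work for $\eta D$ whenever $\eta(1-\alpha_1)I_\cK<\lambda$.

Finally, \cite[Theorem 4.9]{GM} assumes the SSP for $\cone(\cC)$ and $K_n:=\cone(\cK\cap nS_X)$. Its conclusion follows by applying Proposition \ref{prop:ASP}(ii) to $\cK\cap K_n$, provided that $\cco(\cC)$ meets $K_n$. The intersection hypothesis there has to be read in this way. Meeting $\cK$ is not enough, as is seen in the Euclidean plane with $\cC=[2,\infty)e_1$, $\cK=\cC\cup[1,\infty)e_2$ and $n=1$.
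\end{remark}

\begin{example}
Let $X$ be the Euclidean plane and $D:=X\setminus\inte(\cK)$.

(i) Let $\cC=\cK=(1,1)+\R^2_+$. The generated cones coincide, and both the SSP and the ASP fail. Nevertheless, $\eta^*(\cC,D)=2-\sqrt2$. Indeed, a functional $q=f-\|\cdot\|$ separating $\cC$ from some $\eta D$ is bounded on the half-lines $(1,1)+\R_+e_i\subset\cC\cap D$. Thus $q(e_1)=q(e_2)=0$, so $q(x)=x_1+x_2-\|x\|$. For this functional, $\inf_\cC q=q(1,1)=2-\sqrt2$. Also $\sup_Dq=1$, since $q(x)\le\min\{x_1,x_2\}$ and $q(t,1)\to1$ as $t\to\infty$.

(ii) Let $0<c<1$, $\cC=[1,\infty)e_1$ and $\cK=\{x:\|x\|\ge1,\ x_1\ge c\|x\|\}$. The functional $x_1-c\|x\|$ shows that the ASP holds and that $\eta^*(\cC,D)\geq1$. Equality holds because $e_1\in\cC\cap D$. On the other hand, any data in \cite[Theorem 4.1]{GM} satisfy $f(c,\pm\sqrt{1-c^2})\le\alpha_1$, whence $\lambda/I_\cK\le f(e_1)-\alpha_1\le1-c$. So the exact range can exceed the earlier one by an arbitrarily large factor.

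(iii) Add to the set $\cK$ of (ii) the half-line $(-\infty,-1]e_1$ and the set $\{x:x_1<0,\ |x_2|\ge1\}$. The ASP and the value $\eta^*=1$ persist. The new set is not regular, because $-e_1$ is interior to its cone and rays close to $-e_1$ enter the set arbitrarily far from the origin.
\end{example}

The conditions in Theorem \ref{thm:given} depend on the shape of the unit ball. In our second theorem this dependence disappears, and the set $D$ is neither convexified nor dilated.

\begin{theo}\label{thm:renorm}
Let $\cC\subset X$ be co-radiant with $d_\cC>0$, let $\cQ:=\cco(\cC)$, and let $D\subset X$ be nonempty.
\begin{itemize}
\item[(i)] Some equivalent norm separates $\cC$ from $D$ if and only if $\beta_\cC>0$ and $D\cap\cQ_\delta=\emptyset$ for some $\delta>0$.
\item[(ii)] Some equivalent norm separates $\cC$ from $D$ stably if and only if $\beta_\cC>0$ and there is $\delta>0$ such that $\|z-y\|>\delta\|y\|$ for all $y\in\cQ$ and $z\in D$.
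\end{itemize}
In both cases the norm can be chosen to be an $M$-norm, for any prescribed $M>1/\beta_\cC$. In particular, if $\cK$ is co-radiant, then some equivalent norm separates $\cC$ from $X\setminus\inte(\cK)$ if and only if
\[
\beta_\cC>0\qquad\text{and}\qquad d(\co(\cC),X\setminus\cK)>0.
\]
\end{theo}

The proof uses two lemmas. The first provides a superlinear separator, obtained by the classical Lipschitz regularization of the concave gauge of $\cQ$.

\begin{lemma}\label{lem:g}
Let $\cQ$ be convex and co-radiant, and let $0<\delta<d_\cQ$. Then
\[
g(x):=\sup\{t-\|x-ty\|/\delta:\ t\ge0,\ y\in\cQ\}
\]
is superlinear and satisfies $|g|\le\|\cdot\|/\delta$. Moreover, $g\ge1$ on $\cQ$ and $g\le1-\delta/d_\cQ$ on $X\setminus\cQ_\delta$.
\end{lemma}

\begin{proof}
Write $d:=d_\cQ$. Taking $t=0$ gives $g(x)\ge-\|x\|/\delta$, and the inequality $\|x-ty\|\ge t\delta-\|x\|$ gives $g(x)\le\|x\|/\delta$. Positive homogeneity is clear, and superadditivity follows from $t_1\cQ+t_2\cQ=(t_1+t_2)\cQ$. For $x\in\cQ$, the choice $t=1$, $y=x$ gives $g(x)\ge1$.

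Suppose that $g(x)>1-\delta/d$. Then there are $t\ge0$ and $y\in\cQ$ with
\[
\|x-ty\|<\delta(t-1+\delta/d).
\]
If $t\ge1$, then $\|x-ty\|<t\delta$, so $x\in\cQ_\delta$. If $t<1$, put $s:=1-t$, and note that $s<\delta/d$. Since $ty+s\cQ\subset\cQ$,
\[
d(\{x\},\cQ)\le\|x-ty\|+sd<\delta(\delta/d-s)+sd\le d(\delta/d-s)+sd=\delta.
\]
Again $x\in\cQ_\delta$.
\end{proof}

The second lemma turns a superlinear function into a Bishop--Phelps functional. The bound on the distortion does not depend on the function.

\begin{lemma}\label{lem:norm}
Let $\cC$ be co-radiant with $d_\cC>0$ and $\beta_\cC>0$, and let $M>1/\beta_\cC$. Let $g:X\to\R$ be superlinear, with $|g|\le L\|\cdot\|$ for some $L>0$. Then there is a Bishop--Phelps functional $q$ of an $M$-norm such that $q\le g$ on $X$ and $q=g$ on $\cC$.
\end{lemma}

\begin{proof}
Choose $s>0$ with $(1+s)/\beta_\cC+s\le M$. With $f_0$ as in \eqref{eq:f0}, put $f:=(1+s)f_0/\beta_\cC$, $\tau:=s/L$ and $p:=f-\tau g$. The function $p$ is sublinear and $p\le M\|\cdot\|$. Hence
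\[
N(x):=\max\{\|x\|,\ p(x),\ p(-x)\}
\]
is an $M$-norm. Let $q:=(f-N)/\tau$. Since $N\ge p$, we have $q\le g$. If $y\in\cC$, then $f(y)\ge(1+s)\|y\|$, so $p(y)\ge\|y\|$ and $p(-y)\le-\|y\|$. Thus $N(y)=p(y)$, that is, $q(y)=g(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renorm}]
(i) Let $q=f-\alpha N$ satisfy $m:=\sup_{D\cup\{0\}}q<\inf_\cC q$. Since $f\ge\alpha N$ on $\cC$, we have $\beta_\cC>0$. As $q$ is Lipschitz and $\inf_\cQ q=\inf_\cC q$, there is $\delta>0$ such that $q>m$ on $\cQ+\delta B_X$. Since $m\ge0$, homogeneity extends this inequality to $\cQ_\delta$, which therefore misses $D$.

Conversely, let $\beta_\cC>0$, $M>1/\beta_\cC$ and $D\cap\cQ_\delta=\emptyset$. We may assume that $\delta<d_\cQ$. Applying Lemma \ref{lem:norm} to the function of Lemma \ref{lem:g}, we obtain a Bishop--Phelps functional $q$ of an $M$-norm with
\begin{equation}\label{eq:margin}
q\ge1\ \text{ on }\cQ,\qquad q\le1-\delta/d_\cQ\ \text{ on }X\setminus\cQ_\delta\supset D\cup\{0\}.
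\end{equation}

(ii) Assume \eqref{eq:stable}, and let $\lambda$ be its right-hand side. Then $\beta_\cC>0$ by (i). The Lipschitz function $q:=f-\alpha_1N$ satisfies
\[
q(y)-q(z)>q(y)-\lambda\ge(\alpha_2-\alpha_1)N(y)\qquad(y\in\cQ,\ z\in D),
\]
which yields the required $\delta$.

Conversely, let $\beta:=\beta_\cC>0$ and $M>1/\beta$, and suppose that $D$ misses
\[
G:=\bigcup_{y\in\cQ}(y+\delta\|y\|B_X).
\]
Take $f_0$ as in \eqref{eq:f0}, and choose $0<\sigma<\min\{1,\delta/2\}$ with $(1/\beta+\sigma)/(1-\sigma)<M$. The set
\[
\cC':=\{y+w:\ y\in\cQ,\ \|w\|\le\sigma f_0(y)\}
\]
is convex and co-radiant. For such a point $y+w$ we have
\[
f_0(y+w)\ge(1-\sigma)f_0(y),\qquad\|y+w\|\le(1/\beta+\sigma)f_0(y).
\]
Hence $d_{\cC'}>0$ and $\beta_{\cC'}>1/M$. With $\delta':=\delta d_\cQ/4$, we have $\overline{\cC'}+\delta'B_X\subset\cC'+2\delta'B_X\subset G$. Since $tG\subset G$ for $t\ge1$, the set $(\overline{\cC'})_{\delta'}$ misses $D$. By the proof of (i), there are an $M$-norm $N$ and a functional $q=f-\alpha N$ such that $\sup_{D\cup\{0\}}q<l:=\inf_{\cC'}q$.

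Fix $u\in\dir(\cC')$, so that $q(u)>0$, and put $c:=\sigma\beta q(u)/M$. For $y\in\cC$, superadditivity gives
\[
q(y)\ge q\big(y-\sigma f_0(y)u\big)+\sigma f_0(y)q(u)\ge l+cN(y).
\]
Thus \eqref{eq:stable} holds with $\alpha_1=\alpha$ and $\alpha_2=\alpha+c$.

For the last assertion, note that $t\inte(\cK)\subset\inte(\cK)$ for $t\ge1$. So $\cQ_\delta\subset\inte(\cK)$ if and only if $\cQ+\delta B_X\subset\inte(\cK)$. This holds for some $\delta>0$ exactly when $d(\co(\cC),X\setminus\cK)>0$.
\end{proof}

We turn to the optimality of the constant $1/\beta_\cC$. Separation depends only on $\cQ=\cco(\cC)$, and $\cQ_\delta$ is the smallest co-radiant set containing $\cQ+\delta B_X$. It is therefore enough to consider the pairs $(\cQ,X\setminus\cQ_\delta)$. We write
\[
r_\cQ:=d(2\cQ,X\setminus\cQ).
\]

\begin{theo}\label{thm:rigid}
Let $\cQ$ be closed, convex and co-radiant, with $d_\cQ>0$ and $\beta_\cQ>0$, and let $1\le M<1/\beta_\cQ$. The following are equivalent.
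\begin{itemize}
\item[(i)] For every $\delta\in(0,d_\cQ)$, some $M$-norm separates $\cQ$ from $X\setminus\cQ_\delta$.
\item[(ii)] For every $\delta\in(0,d_\cQ)$, some Bishop--Phelps functional $q$ of an $M$-norm satisfies $q\ge1$ on $\cQ$ and $q\le1$ on $X\setminus\cQ_\delta$.
\item[(iii)] $\cQ$ is a Bishop--Phelps set for some $M$-norm.
\end{itemize}
If these conditions hold, then
\begin{equation}\label{eq:r}
r_\cQ\ge\frac{1-M\beta_\cQ}{1+M\beta_\cQ}\,d_\cQ.
\end{equation}
The implications {\rm(iii)}$\Rightarrow${\rm(i)}$\Rightarrow${\rm(ii)} hold for every $M\ge1$.
\end{theo}

\begin{proof}
Write $d:=d_\cQ$ and $\beta:=\beta_\cQ$.

(iii)$\Rightarrow$(i) Let $\cQ=\{q\ge1\}$. Fix $y_0\in\cQ$ and put $\theta:=\delta/\|y_0\|\in(0,1)$. If $q(x)\ge1-\theta$, then $q(x+\theta y_0)\ge1$, so $x\in\cQ+\delta B_X$. Hence $q\le1-\theta$ outside $\cQ_\delta$.

(i)$\Rightarrow$(ii) Divide the separating functional by its infimum over $\cQ$.

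(ii)$\Rightarrow$(iii) Take $\delta_n\to0$ in $(0,d/2)$, with corresponding functionals $q_n=f_n-\alpha_nN_n$. We first bound their coefficients. On $\cQ$ we have $f_n\ge\alpha_n\|\cdot\|$, so \eqref{eq:beta} gives $\alpha_n\le\beta\|f_n\|_*$. Points of norm less than $d-\delta_n$ lie outside $\cQ_{\delta_n}$, so $q_n\le\|\cdot\|/(d-\delta_n)$ by homogeneity. Since $f_n=q_n+\alpha_nN_n$, it follows that
\[
\|f_n\|_*\le\frac1{d-\delta_n}+M\beta\|f_n\|_*.
\]
As $M\beta<1$, we obtain
\begin{equation}\label{eq:bound}
\|f_n\|_*\le\frac1{(1-M\beta)(d-\delta_n)},\qquad\alpha_n\le\frac\beta{(1-M\beta)(d-\delta_n)}.
\end{equation}

Fix a free ultrafilter on $\mathbb N$. Along it, $\alpha_n$ converges to some $\alpha\ge0$, $f_n$ converges pointwise to some $f\in X^*$, and $N_n$ converges pointwise to an $M$-norm $N$. The function $q:=f-\alpha N$ satisfies $q\ge1$ on $\cQ$.

Suppose that $q(x)>1$. For infinitely many $n$ we have $q_n(x)>1$, and hence $x=t_n(y_n+w_n)$ with $t_n\ge1$, $y_n\in\cQ$ and $\|w_n\|\le\delta_n$. Then $t_ny_n\in\cQ$ and
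\[
\|x-t_ny_n\|\le t_n\delta_n\le\frac{\delta_n\|x\|}{d-\delta_n}.
\]
Since $\cQ$ is closed, $x\in\cQ$. If $q(x)=1$, apply this to $tx$ and let $t$ decrease to $1$. We conclude that $\cQ=\{q\ge1\}$.

It remains to check that $\alpha>0$. Otherwise $\cQ$ is a half-space. If $\dim X=1$, then $\beta=1$, contrary to $1\le M<1/\beta$. If $\dim X\ge2$, then $\cQ$ contains a line, so the closure of $\dir(\cQ)$ contains two opposite vectors and $\beta=0$. This is also excluded.

Finally, by \eqref{eq:bound}, $q$ is Lipschitz with constant at most $(1+M\beta)/((1-M\beta)d)$. Since $q\ge2$ on $2\cQ$ and $q<1$ outside $\cQ$, we obtain \eqref{eq:r}.
\end{proof}

The next result describes the sets that satisfy (iii) for some equivalent norm. It is the co-radiant counterpart of Petschke's theorem. The function $g$ in its proof is a continuous concave cogauge in the sense of Zaffaroni \cite{Zaf08}, who characterized the sets admitting one through their outer kernels and reverse polars.

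\begin{prop}\label{prop:repr}
A closed convex co-radiant set $\cQ$ with $d_\cQ>0$ is a Bishop--Phelps set for some equivalent norm if and only if $\beta_\cQ>0$ and $r_\cQ>0$. In that case an $M$-norm can be used, for every $M>1/\beta_\cQ$.
\end{prop}

\begin{proof}
Let $\cQ=\{q\ge1\}$ with $q=f-\alpha N$. Then $f\ge\alpha N$ on $\cQ$, so $\beta_\cQ>0$. Also $r_\cQ>0$, because $q$ is Lipschitz and $q\ge2$ on $2\cQ$.

Conversely, let $0<r<r_\cQ$ and $\Phi:=\{h\in X^*:\inf_\cQ h=1\}$. If $x\notin\cQ$, then the segment $[0,x]$ misses $\cQ$. Strong separation of these two convex sets gives $h\in\Phi$ with $h(x)<1$. In particular, $\Phi\ne\emptyset$. Since $2\cQ+rB_X\subset\cQ$, every $h\in\Phi$ satisfies $2-r\|h\|_*\ge1$. Thus $g:=\inf_{h\in\Phi}h$ is superlinear, $|g|\le\|\cdot\|/r$, and $\cQ=\{g\ge1\}$. Lemma \ref{lem:norm} provides $q\le g$ with equality on $\cQ$, and so $\cQ=\{q\ge1\}$.
\end{proof}

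Let $\kappa_\cQ$ be the infimum of all $M\ge1$ that satisfy condition (i) of Theorem \ref{thm:rigid}. This is the best constant that can replace $1/\beta_\cC$ in Theorem \ref{thm:renorm}(i) for all $D$. Let $\rho_\cQ$ be the infimum of all $M\ge1$ that satisfy condition (iii).

\begin{cor}\label{cor:kappa}
Let $\cQ$ be closed, convex and co-radiant, with $d_\cQ>0$ and $\beta_\cQ>0$. Then
\[
\kappa_\cQ=\begin{cases}1/\beta_\cQ&\text{if }r_\cQ=0,\\ \rho_\cQ&\text{if }r_\cQ>0,\end{cases}
\qquad\text{and}\qquad
\frac1{\beta_\cQ}\cdot\frac{d_\cQ-r_\cQ}{d_\cQ+r_\cQ}\le\kappa_\cQ\le\frac1{\beta_\cQ}.
\]
In particular, $\kappa_\cQ=1/\beta_\cQ$ if $\cQ$ has empty interior, or if $\dim X\ge2$ and $\cQ$ has a norm base.
\end{cor}

\begin{proof}
The upper bound is given by Theorem \ref{thm:renorm}, and the lower bound follows by solving \eqref{eq:r} for $M$. This settles the case $r_\cQ=0$. If $r_\cQ>0$, then $\kappa_\cQ\le\rho_\cQ\le1/\beta_\cQ$, by Theorem \ref{thm:rigid} and Proposition \ref{prop:repr}. The implication (i)$\Rightarrow$(iii) of that theorem excludes $\kappa_\cQ<\rho_\cQ$.

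If $\cQ$ has empty interior, then $r_\cQ=0$. If $\dim X\ge2$, then $X\setminus\{0\}$ is connected, so $\cone(\cQ)$ has a nonzero boundary point $y$. When $\cQ$ has a norm base, we may take $\|y\|>I_\cQ$. Then $y$ and $2y$ belong to $\bd(\cQ)\subset\cQ$, and again $r_\cQ=0$.
\end{proof}

\begin{example}\label{ex:Rn}
In Euclidean $\R^n$, $n\ge3$, let $e:=(1,\dots,1)$ and
\[
\cQ^1:=\Big\{x\in\R^n_+:\sum_jx_j\ge1\Big\},\qquad\cQ^2:=e+\R^n_+.
\]
Both sets have $\beta=1/\sqrt n$. The first has a norm base, so $\kappa_{\cQ^1}=\sqrt n$. The second corresponds to Kutateladze's approximate solutions, and we claim that $\kappa_{\cQ^2}=\sqrt{n-1}$.

Consider the $\sqrt{n-1}$-norm $N(x):=\max\{\|x\|,\max_i|\sum_{j\ne i}x_j|\}$ and $q(x):=\sum_jx_j-N(x)$. We have $q(x)\le\min_ix_i$, $q(e)=1$ and $q(e_i)=0$. Hence $\cQ^2=\{q\ge1\}$.

Now let $q=f-\alpha N$, with $N$ any $M$-norm, be bounded below on $\cQ^2$ and bounded above outside $\cQ^2(\eta)$ for some $\eta>0$. Then $q\ge0$ on $\R^n_+$, and $q\le0$ at every point with a zero coordinate. So $q$ vanishes at $e_2,\dots,e_n$ and at their sum $v$. It follows that $M\sqrt{n-1}\ge N(v)=\sum_{j\ge2}N(e_j)\ge n-1$, which proves the claim. It also shows that the Euclidean norm does not separate $\cQ^2$ from $X\setminus\cQ^2(\eta)$ for any $\eta>0$, whereas Theorem \ref{thm:renorm} applies for every $\eta<1$.
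\end{example}

\section{Optimality Conditions for Approximate and Proper Approximate Solutions}\label{sec:opt}

Throughout this section $\cQ$ is a closed convex co-radiant set with $d_\cQ>0$ and $\beta_\cQ>0$, the set $A\subset X$ is arbitrary, and $\varepsilon>0$. Convexity of $\cQ$ is natural here, since a lower bound for a Bishop--Phelps functional always extends to the closed convex hull.

\begin{defi}
A point $x_0\in A$ is \emph{$\varepsilon$-efficient} with respect to a co-radiant set $\cC$, written $x_0\in AE(A,\cC,\varepsilon)$, if $(x_0-A)\cap\cC(\varepsilon)\subset\{0\}$ (see \cite{GJN}). We call $x_0$ \emph{uniformly $\varepsilon$-properly efficient} with respect to $\cQ$ if $x_0\in AE(A,\cQ_\delta,\varepsilon)$ for some $\delta\in(0,d_\cQ)$.
\end{defi}

The sets $AE(A,\cQ_\delta,\varepsilon)$ were considered in \cite{GM}, and their points are $\varepsilon$-properly efficient in the sense of \cite{Say,GM}. The necessary condition in \cite[Theorem 5.11]{GM} assumes the SSP, and it concerns the points of the smaller set $AE(A,\cQ_\delta(\eta),\varepsilon)$ for a certain $\eta\le1$. The following characterization needs neither the SSP nor the factor $\eta$.

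\begin{theo}\label{thm:scal}
Let $M>1/\beta_\cQ$. A point $x_0\in A$ is uniformly $\varepsilon$-properly efficient with respect to $\cQ$ if and only if there are an $M$-norm $N$, $f\in X^*$ and $\alpha,\lambda>0$ such that
\begin{equation}\label{eq:scal}
\inf_{\cQ(\varepsilon)}(f-\alpha N)>\lambda,\qquad f(x-x_0)+\alpha N(x-x_0)\ge-\lambda\quad\text{for all }x\in A.
\end{equation}
For a fixed $\delta$, one choice of $N,f,\alpha,\lambda$ serves for all $A$ and all $x_0\in AE(A,\cQ_\delta,\varepsilon)$. Moreover, \eqref{eq:scal} can be satisfied with the given norm if and only if $\eta^*(\cQ,x_0-A)>1/\varepsilon$.
\end{theo}

\begin{proof}
With $q:=f-\alpha N$, the second inequality in \eqref{eq:scal} says that $q\le\lambda$ on $x_0-A$. So \eqref{eq:scal} holds for some $f,\alpha,\lambda$ exactly when $N$ separates $\cQ$ from $D:=\varepsilon^{-1}(x_0-A)$. For $0<\delta<d_\cQ$, we have $x_0\in AE(A,\cQ_\delta,\varepsilon)$ exactly when $D\cap\cQ_\delta=\emptyset$. The two equivalences now follow from Theorems \ref{thm:renorm}(i) and \ref{thm:given}(i). For a choice independent of $A$ and $x_0$, take $q$ as in \eqref{eq:margin} and $\lambda:=\varepsilon(1-\delta/d_\cQ)$.
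\end{proof}

Put $p_{f,\alpha}:=f+\alpha\|\cdot\|$. We call $x_0\in A$ \emph{scalarizable} if there are $f\in X^*$ and $\alpha,\lambda>0$ such that
\begin{equation}\label{eq:reach}
q_{f,\alpha}\ge\lambda\ \text{ on }\cQ(\varepsilon),\qquad p_{f,\alpha}(x-x_0)\ge-\lambda\quad\text{for all }x\in A.
\end{equation}
Every point produced by the sufficient conditions of \cite[Theorem 5.5]{GM} is scalarizable. This is immediate for part (i) of that theorem. Part (ii) starts from a point $x_1$ satisfying \eqref{eq:reach} and produces points $x_0$ with $p_{f,\alpha}(x_0-x_1)<0$. These also satisfy \eqref{eq:reach}, because
\[
p_{f,\alpha}(x-x_0)\ge p_{f,\alpha}(x-x_1)-p_{f,\alpha}(x_0-x_1).
\]
It is asked in \cite{GM} whether all $\varepsilon$-efficient points are obtained from that theorem. Even the weaker requirement \eqref{eq:reach}, imposed only on proper solutions, turns out to be very restrictive.

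\begin{cor}\label{cor:question}
Assume that $\beta_\cQ<1$. The following are equivalent, with efficiency taken with respect to $\cQ$.
\begin{itemize}
\item[(i)] Every $\varepsilon$-efficient point of every set $A\subset X$ is scalarizable.
\item[(ii)] Every uniformly $\varepsilon$-properly efficient point of every set $A\subset X$ is scalarizable.
\item[(iii)] $\cQ$ is a Bishop--Phelps set for the given norm.
\end{itemize}
\end{cor}

\begin{proof}
(i)$\Rightarrow$(ii) This follows from $\cQ\subset\cQ_\delta$.

(ii)$\Rightarrow$(iii) Given $\delta\in(0,d_\cQ)$, let $A:=X\setminus(-\cQ_\delta(\varepsilon))$. Then $0\in AE(A,\cQ_\delta,\varepsilon)$. By \eqref{eq:reach} with $x_0=0$, the functional $(\varepsilon/\lambda)q_{f,\alpha}$ is at least $1$ on $\cQ$ and at most $1$ outside $\cQ_\delta$. Apply Theorem \ref{thm:rigid} with $M=1$.

(iii)$\Rightarrow$(i) If $\cQ=\{q_{f,\alpha}\ge1\}$ and $x_0\in AE(A,\cQ,\varepsilon)$, then $q_{f,\alpha}<\varepsilon$ on $x_0-A$. So \eqref{eq:reach} holds with $\lambda=\varepsilon$.
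\end{proof}

\begin{remark}
The answer to the question in \cite{GM} is therefore negative, even for proper solutions. This is the case for both sets of Example \ref{ex:Rn}, while Theorem \ref{thm:scal} recovers all their uniformly $\varepsilon$-properly efficient points after renorming. In a strictly convex space, the hypothesis $\beta_\cQ<1$ holds unless $\cQ$ is a half-line.

That hypothesis cannot be omitted. Give $\R^n$ the $\ell_1$-norm, so that $\beta_{\cQ^1}=1$, and let $q_k(x):=(k+1)\sum_jx_j-k\|x\|$ for $k\ge1$. Then $q_k\ge1$ on $\cQ^1$. In terms of positive and negative parts, $q_k(x)=\|x^+\|-(2k+1)\|x^-\|$. Hence $q_k(x)>1$ implies $x\in(\cQ^1)_\delta$ as soon as $\delta\ge1/(2k+1)$. So condition (ii) of Corollary \ref{cor:question} holds, whereas (iii) fails because $r_{\cQ^1}=0$. The same example shows that Theorem \ref{thm:rigid} does not extend to $M=1/\beta_\cQ$.
\end{remark}

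\end{document}
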